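# Swap Regret Can Be Minimized in Nearly Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to approach a set in a repeated game with vector payoffs. For finite games and polyhedral targets, the least number of states of an approaching automaton equals the least size of a halfspace oracle that works by maximizing an affine score. An efficient form of this equivalence gives our main result: an algorithm for $N$ actions with average swap regret at most $\varepsilon$ that uses $N\,\mathrm{polylog}(N/\varepsilon)$ bits of space, polynomial time per round, and quasi-polynomially many rounds. Earlier algorithms store on the order of $\min\{N^2,N/\varepsilon\}$ numbers. The new space bound is optimal up to logarithmic factors.

## 1 Introduction

A learning algorithm is usually judged by its regret, but it must also carry a summary of the past from one round to the next. For a player with $N$ actions who competes with the best fixed action, a short summary is enough: one cumulative loss per action.

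Play in games calls for a stronger guarantee. A player has low *swap regret* if she could not have gained much by any rule of the form "whenever I played $i$, play $\sigma(i)$ instead." When every player has this property, the empirical play is an approximate correlated equilibrium. The classical algorithms of Foster and Vohra [9], Hart and Mas-Colell [10], and Blum and Mansour [4] keep a number for every *pair* of actions. They read this table as a Markov chain and play its stationary distribution.

Is a table of quadratic size necessary? The algorithms of Dagan, Daskalakis, Fishelson and Golowich [7] and of Peng and Rubinstein [18] avoid it when the target average regret $\varepsilon$ is large. They run about $1/\varepsilon$ copies of an external-regret algorithm, so they store about $N/\varepsilon$ numbers, and they converge in $(\log N/\varepsilon)^{O(1/\varepsilon)}$ rounds. At accuracy $1/N$ their memory is quadratic again. To our knowledge, no subquadratic bound was known at this accuracy.

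We show that $N\,\mathrm{polylog}(N/\varepsilon)$ bits suffice at every accuracy, even against an adversary who sees the player's entire memory. An adversary who sees only the current mixed action can force $\Omega(N\log(1/\varepsilon))$ bits for external regret. Thus, up to logarithmic factors, *swap regret and external regret need the same amount of memory*.

Our algorithm takes polynomial time per round and converges in $\exp(\mathrm{polylog}(N/\varepsilon))$ rounds. This is slower than the $O(N\log N/\varepsilon^2)$ rounds that suffice with quadratic memory [4]. We do not know whether nearly linear memory is compatible with a polynomial number of rounds.

The result comes from a general statement about Blackwell approachability. An approachability strategy relies on a *halfspace oracle*, which returns a safe action for a given linear test of the payoff. We show that automata correspond to oracles that choose their answer by maximizing a score that is affine in the test. For swap regret, a test is a Markov chain and the oracle must find an approximately stationary distribution. We build such an oracle, with states of nearly linear bit length, from expander decompositions and a preconditioned iteration.

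**Related work.** Approachability is due to Blackwell [3]. We use the formulation by dual tests and halfspace oracles of Abernethy, Bartlett and Hazan [1]. Lehrer and Solan [16] characterized the sets that finite automata can approach, while our equivalence concerns the size of the smallest automaton. Hazan and Kale [11] related the *running time* of regret minimization to that of computing fixed points.

Memory bounds for external regret were studied in [20, 19, 17]. The sublinear-space algorithms of [19, 17] face adversaries who are not shown the current mixed action. Recent approachability methods for swap regret keep a matrix of accumulated payoffs [2] or have horizons exponential in $1/\varepsilon$ [8].

Several of our tools come from elsewhere. Rare random transitions replace counters in the work of Hellman and Cover [12], and nested time scales are central to [7, 18]. Partitions defined by affine scores arise in property elicitation [15]. Cohen et al. reduced stationary distributions to a sequence of rescaled linear systems [5] and preconditioned these systems using expander decompositions [6]. Kyng, Meierhans and Probst Gutenberg [14] showed that a crude approximation suffices once a multiple of a symmetric Laplacian is added. Our score for partitions encodes the usual charging argument for recursive cutting [13]. These graph algorithms read their input graph. Our player never holds one, so every step has to be expressed by an affine score.

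## 2 Preliminaries

Vectors are rows, $\Delta_N$ is the probability simplex, and $\|\cdot\|$ is the Euclidean or operator norm. We identify a matrix $A$ with the bilinear form $A(v,z)=vAz^\top$. Proofs omitted from Sections 2 and 3 are in Appendix A.

### 2.1 Approachability with Bounded Memory

A *game* consists of a set $X$ of actions, a set $Y$ of moves for the adversary, a polytope $W$ of *tests*, and a function $h:W\times X\times Y\to[-1,1]$ that is affine in its first argument. The error after $T$ rounds is

$$\mathrm{Err}_T=\max_{w\in W}\frac1T\sum_{t=1}^T h(w,x_t,y_t).$$

For example, suppose that the average of a vector payoff $g(x,y)$ should approach the polyhedron $\{z:\langle a_i,z\rangle\le b_i,\ i\le d\}$. After scaling, we take $W=\Delta_d$ and

$$h(w,x,y)=\sum_i w_i\big(\langle a_i,g(x,y)\rangle-b_i\big).\tag{1}$$

Then $\mathrm{Err}_T$ is the largest violation of a constraint by the average payoff.

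For $\varepsilon\ge0$, an action $x$ is an *$\varepsilon$-response* to $w$ if $h(w,x,y)\le\varepsilon$ for all $y$. A halfspace oracle returns such a response for every test.

**Definition 1.** An *automaton* has a finite set $\Sigma$ of states, an initial state, an action $x_s$ for each state, and transition probabilities $P(s'\mid s,y)$. In round $t$ it plays $x_{s_t}$. The adversary chooses $y_t$ knowing $s_t$ and the whole past, and then $s_{t+1}$ is drawn from $P(\cdot\mid s_t,y_t)$. The automaton is *$\varepsilon$-approaching* if $\limsup_T\mathrm{Err}_T\le\varepsilon$ almost surely against every adversary. Its *memory* is $\log_2|\Sigma|$ bits.

Our upper bounds use the following potential argument.

**Lemma 1.** *Let $W$ have $\nu$ vertices. Suppose that for each vertex $w$ there is a function $V_w:\Sigma\to[-\Gamma,\Gamma]$ such that*

$$h(w,x_s,y)\le\varepsilon+\sum_{s'}P(s'\mid s,y)V_w(s')-V_w(s)\qquad\text{for all }s,y.\tag{2}$$

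*Then for each $T$, with probability at least $1-\eta$,*

$$\mathrm{Err}_T\le\varepsilon+\frac{2\Gamma}{T}+\Gamma\sqrt{\frac{2\ln(\nu/\eta)}{T}}.$$

*In particular, the automaton is $\varepsilon$-approaching.*

### 2.2 Online Linear Optimization

We compute transition probabilities by online gradient descent, whose guarantee is as follows.

**Theorem 1** (Zinkevich [21]). *Given cost vectors $c_1,\dots,c_k$ of norm at most $G$, projected gradient descent on a probability simplex chooses each $\lambda_i$ before seeing $c_i$ and satisfies*

$$\sum_i\langle c_i,\lambda_i\rangle-\min_\lambda\sum_i\langle c_i,\lambda\rangle=O(G\sqrt k).$$

### 2.3 Sweep Cuts

Let $F$ be a nonnegative matrix indexed by a finite set $C$. For $S\subseteq C$, put $\mathrm{cut}_F(S)=\sum_{i\in S,\,j\in C\setminus S}(F_{ij}+F_{ji})$. For positive weights $d_i$, put $d(S)=\sum_{i\in S}d_i$. A *sweep set* of $z\in\mathbb R^C$ is a set of the form $\{i\in C:z_i>c\}$.

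The proof of Cheeger's inequality for a given vector uses only the sweep sets of that vector. We record this standard fact.

**Lemma 2.** *Suppose that $d_i\ge\sum_{j\in C}(F_{ij}+F_{ji})$ for all $i\in C$, and that every sweep set $S$ of $z$ satisfies $\mathrm{cut}_F(S)\ge\psi\min\{d(S),d(C\setminus S)\}$, where $\psi>0$. Let $\bar z$ be the $d$-weighted mean of $z$. Then*

$$\sum_{i,j\in C}F_{ij}(z_i-z_j)^2\ge\frac{\psi^2}{2}\sum_{i\in C}d_i(z_i-\bar z)^2.$$

## 3 Equivalence of Automata and Scored Oracles

In the reduction of [1], the player stores a test $w_t$, updates it by online learning, and passes it to the halfspace oracle. A test may take many more bits to describe than the oracle's answer. We now identify when the player can do without it.

**Definition 2.** A *scored oracle* of accuracy $\varepsilon$ is a finite family of actions $x_s$ and affine functions $U_s:W\to\mathbb R$, indexed by $s\in\Sigma$, with the following property: whenever $s$ maximizes $U_s(w)$, the action $x_s$ is an $\varepsilon$-response to $w$. Its *size* is $|\Sigma|$.

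There are reductions in both directions, and neither loses anything in size or accuracy.

**Proposition 1.** *Let $Y$ be finite. Every scored oracle of accuracy $\varepsilon$ yields an $\varepsilon$-approaching automaton with the same states and actions.*

**Proposition 2.** *Let $Y$ be finite and let $W$ be a simplex. Every $\varepsilon$-approaching automaton with state set $\Sigma$ yields a scored oracle of accuracy $\varepsilon$ and size at most $|\Sigma|$.*

Together they give the following characterization.

**Theorem 2.** *For a game of the form (1) with $Y$ finite, the least number of states of an $\varepsilon$-approaching automaton equals the least size of a scored oracle of accuracy $\varepsilon$.*

Proposition 1 does not bound the running time or the number of rounds. For the application, we replace global maximization by local search over a short list of moves, and we divide the score into layers.

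**Definition 3.** A *layered oracle* with parameters $(D,R,\gamma)$, where $0<\gamma\le R$, consists of the following.

- The states are tuples $s=(a_1,\dots,a_D)$. Each *register* $a_j$ ranges over a fixed finite set, and each state has an action $x_s$.
- Register $j$ has a *score* $U_j(s,w)\in[-R,R]$. It is affine in $w$ and depends on $s$ only through $a_1,\dots,a_j$.
- Each state has a finite list of *moves*. A move $m$ changes one register $j(m)$ and leads to a state $s^m$. Its *gain* is $G_m(w)=U_{j(m)}(s^m,w)-U_{j(m)}(s,w)$.

A test $w$ is *stable* for $s$ if every listed move has $G_m(w)<\gamma$. The oracle has *accuracy* $\varepsilon\in(0,1]$ if, for every $s$, the action $x_s$ is an $\varepsilon$-response to every test that is stable for $s$.

The list of moves may depend on all the registers. A move may also lower the scores of later registers by any amount within their range. Algorithm 1 compensates for this by changing early registers rarely.

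> **Algorithm 1: Conversion of a layered oracle to an automaton**
>
> Let $\rho$ be the largest power of two not exceeding $\varepsilon\gamma/(4R)$. Add to each list an idle move with gain zero. Start in any state. In each round, with current state $s$:
>
> 1. Play $x_s$ and observe $y$.
> 2. Find a distribution $\lambda$ on the moves of $s$ such that
> $$f(\lambda,w):=h(w,x_s,y)-\frac1\gamma\sum_m\lambda_mG_m(w)\le2\varepsilon\quad\text{for all }w\in W.$$
> 3. Draw $m\sim\lambda$. If $m$ is not idle, go to $s^m$ with probability $\rho^{D-j(m)}$. In all other cases stay at $s$.

**Lemma 3.** *Suppose that the oracle has accuracy $\varepsilon$ and the list of $s$ has $L$ moves. A distribution with $\max_wf(\lambda,w)\le3\varepsilon/2$ can be found by $O(LR^2/(\gamma\varepsilon)^2)$ steps of gradient descent on $\Delta_L$. Each step maximizes one affine function over the vertices of $W$.*

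**Proposition 3.** *Given a layered oracle of accuracy $\varepsilon$, Algorithm 1 satisfies (2) with $3\varepsilon$ in place of $\varepsilon$ and with $\Gamma=\rho^{-D}$.*

## 4 Space-Efficient Swap Regret via Layered Oracles

In each round the player announces $x_t\in\Delta_N$, where $N\ge2$, and the adversary then chooses a loss vector $\ell_t\in[0,1]^N$.

**Definition 4.** The *average swap regret* after $T$ rounds is

$$\max_{\sigma:[N]\to[N]}\frac1T\sum_{t=1}^T\sum_{i=1}^Nx_t(i)\big(\ell_t(i)-\ell_t(\sigma(i))\big).$$

This is $\mathrm{Err}_T$ for the game in which $W$ is the set of row-stochastic $N\times N$ matrices and

$$h(Q,x,\ell)=\langle x-xQ,\ell\rangle.$$

The vertices of $W$ are the $N^N$ maps $\sigma$. Since $x$ and $xQ$ have the same total mass, $h(Q,x,\ell)\le\sum_i((xQ)_i-x_i)_+$. Consequently,

$$xQ\le(1+\varepsilon)x\ \text{ coordinatewise}\quad\Longrightarrow\quad x\text{ is an }\varepsilon\text{-response to }Q.\tag{3}$$

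### 4.1 Necessity of Linear Memory

A covering argument gives a lower bound that uses only constant maps $\sigma$. It therefore holds for external regret too.

**Theorem 3.** *For $\varepsilon>0$, every $\varepsilon$-approaching automaton for swap regret has at least $(N-1)\log_2\frac1{4\varepsilon}$ bits of memory.*

*Proof.* Suppose that some $q\in\Delta_N$ has $\min_s\|x_s-q\|_1>2\varepsilon$. Let the adversary play the indicator of $\{i:x_t(i)>q(i)\}$, and let every row of $Q$ equal $q$. Then $h(Q,x_t,\ell_t)\ge\frac12\min_s\|x_s-q\|_1>\varepsilon$ in every round, a contradiction.

Hence the $\ell_1$ balls of radius $2\varepsilon$ about the points $x_s$ cover $\Delta_N$. Project onto the first $N-1$ coordinates. The simplex has volume $1/(N-1)!$, and each ball has volume at most $(4\varepsilon)^{N-1}/(N-1)!$. So $|\Sigma|\ge(4\varepsilon)^{-(N-1)}$. ∎

### 4.2 An Algorithm with Nearly Linear Memory

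**Theorem 4.** *Let $0<\varepsilon\le1/2$ and $n=N/\varepsilon$. There is a randomized algorithm that keeps $O(N\log^7n)$ bits between rounds, and uses $\mathrm{poly}(n)$ time and $N\,\mathrm{polylog}(n)$ bits of working space in each round. Against every adversary, for every $\eta\in(0,1)$ and every*

$$T\ge\exp\big(O(\log^7n)\big)\log(2/\eta),$$

*its average swap regret is at most $\varepsilon$ with probability at least $1-\eta$. The algorithm is an $\varepsilon$-approaching automaton.*

By Section 3, we need a layered oracle with three properties:

1. It has $\mathrm{polylog}(n)$ registers, each of $O(N\log n)$ bits.
2. Each state has $N\,\mathrm{polylog}(n)$ moves, and $R/\gamma=n^{O(1)}$.
3. Every stochastic matrix $Q$ that is stable for $s$ satisfies $x_sQ\le(1+\varepsilon)x_s$.

The matrix $Q$ is only a variable in the scores. It is not part of the state.

**The Setup.** We may assume that $1/\varepsilon$ is an integer. Let $u$ be the uniform distribution, and put

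$$\phi=\frac1{8\lceil\log_2N\rceil},\qquad\mu=\frac{\phi^2}{16},\qquad\beta=\frac4\mu,\qquad\xi=\frac{\varepsilon}{6N}.$$

The analysis fixes four more parameters, in this order: integers $J=O(\log n)$, $B=n^{O(1)}$ and $\kappa=O(\mu^{-2}\log n)$, and a small power of two $\delta=n^{-O(1)}$. They depend only on $N$ and $\varepsilon$, and they satisfy $B\ge4N$ and $\delta\le\phi$. We set $\gamma=\delta^2$.

Most registers are of one kind. Suppose that the earlier registers determine a matrix $M$ that does not depend on $Q$, and a vector $r$ that is affine in $Q$. A *register for the equation $zM=r$* holds a vector $z\in(\delta\mathbb Z\cap[-B,B])^N$. Its score is

$$2\langle zM,r\rangle-\|zM\|^2=\|r\|^2-\|zM-r\|^2,$$

and the left side shows that this is affine in $Q$. Its moves add $\pm\delta$ to one coordinate, staying within $[-B,B]$. When $M=I$, we say that the register *measures* $r$.

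**Lemma 4.** *Suppose that $Q$ is stable and that $z^*M=r$ for some $z^*$ with $\|z^*\|_\infty\le B$. Then $\|zM-r\|^2\le NB\delta(1+\|M\|^2)$. If $M=I$, then also $\|z-r\|_\infty<\delta$.*

*Proof.* Let $e=zM-r$, and let $M_i$ be row $i$ of $M$. If $z_i\ne z_i^*$, put $\tau_i=\mathrm{sign}(z_i^*-z_i)$. Adding $\tau_i\delta$ to $z_i$ is a listed move, so

$$-2\delta\tau_i\langle M_i,e\rangle-\delta^2\|M_i\|^2<\delta^2.$$

For $M=I$ this says $|z_i-r_i|<\delta$. In general,

$$\|e\|^2=\sum_i(z_i-z_i^*)\langle M_i,e\rangle\le\sum_i|z_i-z_i^*|\,\frac{\delta(1+\|M\|^2)}2\le NB\delta(1+\|M\|^2).\qquad∎$$

**Constructing the Oracle.** Let $\alpha_p=N(2/3)^p$, and let $p_*=O(\log n)$ be the first index with $\alpha_{p_*}\le\varepsilon$. The registers are grouped into stages $p=1,\dots,p_*$. Starting from $x^0=u$, stage $p$ receives $\alpha_p$ and $x^{p-1}$, and it outputs $x^p\in[\xi,2]^N$. The action of the state is $x^{p_*}/\|x^{p_*}\|_1$.

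A stage with input $(\alpha,x)$ aims to solve $x'((1+\alpha)I-Q)=\alpha u$, in the variables $v_i=x_i'/x_i$. It first decomposes the weighted graph $\mathrm{diag}(x)Q$ and then uses the decomposition as a preconditioner. Algorithm 2 lists its registers in order. We write $|F|$ for the sum of the entries of $F$.

> **Algorithm 2: The registers of one stage**
>
> Input: $\alpha\in[2\varepsilon/3,N]$ and $x\in[\xi,2]^N$. Put $F^1=\mathrm{diag}(x)Q$ and $A=\mathrm{diag}(x)((1+\alpha)I-Q)$.
>
> **1.** For $l=1,\dots,J$ there are three registers.
>
> - $\theta^l$ measures the degrees $\sum_j(F^l_{ij}+F^l_{ji})$. Put $d^l_i=|\theta^l_i|+2\delta$.
> - $\mathcal P_l$ holds a partition of $[N]$. Obtain $F^{l+1}$ from $F^l$ by zeroing all entries $(i,j)$ with $i,j$ in the same part. The score of $\mathcal P_l$ is
> $$-|F^{l+1}|-\phi\sum_{C\in\mathcal P_l}d^l(C)\lfloor\log_2|C|\rfloor.$$
> - $b^l$ measures the net outflows $\sum_{j\in C(i)}(F^l_{ij}-F^l_{ji})$, where $C(i)$ is the part of $\mathcal P_l$ containing $i$.
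>
> **2.** Let $\bar v_{l,C}$ be the $d^l$-weighted mean of $v$ on $C$. Define $M=K+\beta H$, where
> $$H(v,z)=\alpha\sum_ix_iv_iz_i+\sum_{l=1}^J\sum_{C\in\mathcal P_l}\sum_{i\in C}d_i^l(v_i-\bar v_{l,C})(z_i-\bar z_{l,C}),$$
> $$K(v,z)=\sum_{l=1}^J\sum_{C\in\mathcal P_l}\bar v_{l,C}\sum_{i\in C}b^l_iz_i.$$
>
> **3.** For $k=1,\dots,\kappa$ there is a register $z^k$ for the equation $z^kM=r^k$, where
> $$r^k=\alpha u-(z^1+\dots+z^{k-1})A.$$
>
> Output: the vector with coordinates $x_i\sum_kz^k_i$, rounded to multiples of $\delta$ and then clipped to $[\xi,2]$.

A partition register has two kinds of moves. It can be reset to the partition with one part. Or one of its parts $C$ can be split into $S$ and $C\setminus S$, where $S$ is a nonempty proper sweep set, within $C$, of one of the vectors $z^1,\dots,z^\kappa$ of the same stage.

The output and the matrices $H,K,M$ depend only on the registers. For fixed registers, $F^l$, $A$ and $r^k$ are affine in $Q$. So every score is affine in $Q$ and depends only on its own register and earlier ones.

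Stability does not make the parts expanders, because only a few cuts are listed. It will be enough that they expand along the vectors that the iteration uses.

**Accuracy of the Oracle.** The main step is to show that each stage makes progress.

**Lemma 5.** *Suppose that $Q$ is stable and that the input of a stage satisfies $xQ\le(1+\frac32\alpha)x$. Then its output $x'$ satisfies $x'Q\le(1+\alpha)x'$.*

The next two claims assume the hypotheses of this lemma. Write $\|z\|_H^2=H(z,z)$. Since $\alpha\xi\ge1/(5n^2)$,

$$\|z\|^2\le5n^2\|z\|_H^2.\tag{4}$$

All measured quantities are at most $2|F^1|\le4N\le B$ in absolute value, so Lemma 4 applies to them. In particular, $d^l_i$ is at least the degree of $i$ in $F^l$ and exceeds it by at most $3\delta$. Note also that $F^1$ is the sum of $F^{J+1}$ and the blocks $(F^l_{ij})_{i,j\in C}$, over $l\le J$ and $C\in\mathcal P_l$.

**Claim 1.** *We have $A(z,z)\ge0$ for all $z$, and $A(z^k,z^k)\ge\mu\|z^k\|_H^2$ for $k=1,\dots,\kappa$.*

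*Proof.* Row $i$ of $F^1$ sums to $x_i$, so

$$A(v,z)=\alpha\sum_ix_iv_iz_i+\sum_{i,j}F^1_{ij}v_i(z_i-z_j).\tag{5}$$

Use the identity $2z_i(z_i-z_j)=(z_i-z_j)^2+z_i^2-z_j^2$ and then the hypothesis on $x$:

$$\begin{aligned}A(z,z)&=\frac12\sum_{i,j}F^1_{ij}(z_i-z_j)^2+\sum_i\Big(\alpha x_i+\frac{x_i-(xQ)_i}2\Big)z_i^2\\&\ge\frac12\sum_{i,j}F^1_{ij}(z_i-z_j)^2+\frac\alpha4\sum_ix_iz_i^2.\end{aligned}\tag{6}$$

This proves the first statement.

Now consider splitting $C\in\mathcal P_l$ along a nonempty proper sweep set $S$ of $z^k$. Let $a=\min\{d^l(S),d^l(C\setminus S)\}\ge2\delta$, and let $\mathrm{cut}(S)$ refer to the block of $F^l$ on $C$. One side has at most $|C|/2$ elements, so its rounded logarithm drops by at least one. The gain of the move is therefore at least $\phi a-\mathrm{cut}(S)$. By stability,

$$\mathrm{cut}(S)\ge\phi a-\delta^2\ge\phi a/2.$$

Apply Lemma 2 with $\psi=\phi/2$ to each block, and sum in (6). This gives the second statement with $\mu=\phi^2/16$. ∎

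**Claim 2.** *The matrix $E=A-K$ satisfies $|E(v,z)|\le2\|v\|_H\|z\|_H$ for all $v,z$.*

*Proof.* Resetting $\mathcal P_l$ gains less than $\delta^2$. Hence

$$|F^{l+1}|\le\delta^2+\phi\,d^l([N])\log_2N\le\delta^2+\frac{2|F^l|+3N\delta}8\le\frac{|F^l|}4+N\delta.$$

It follows that $|F^{J+1}|\le2N4^{-J}+2N\delta$.

The contribution of the block $(l,C)$ to (5) equals

$$\sum_{i,j\in C}F^l_{ij}(v_i-\bar v_{l,C})(z_i-z_j)+\bar v_{l,C}\sum_{i\in C}z_i\sum_{j\in C}(F^l_{ij}-F^l_{ji}).\tag{7}$$

By Cauchy–Schwarz, the first term has absolute value at most

$$\Big(\sum_{i\in C}d^l_i(v_i-\bar v_{l,C})^2\Big)^{1/2}\Big(2\sum_{i\in C}d^l_i(z_i-\bar z_{l,C})^2\Big)^{1/2}.$$

By Cauchy–Schwarz again, these terms and $\alpha\sum_ix_iv_iz_i$ together contribute at most $\sqrt2\|v\|_H\|z\|_H$ in absolute value.

The second terms of (7) sum to $K(v,z)$, up to a measurement error of at most $JN\delta\|v\|\|z\|$. The remainder $F^{J+1}$ contributes at most $2|F^{J+1}|\,\|v\|\|z\|$. Take $J$ to be a large enough multiple of $\log n$, and take $\delta$ small enough. By (4), these two errors total at most $\frac12\|v\|_H\|z\|_H$. ∎

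*Proof of Lemma 5.* We have $M=A+\beta H-E$. The two claims give $M(z,z)\ge(\beta-2)\|z\|_H^2\ge\|z\|_H^2$ for all $z$. By (4), $M$ is invertible and $\|M^{-1}\|\le5n^2$.

The measured values $d_i^l$ and $b_i^l$ are $O(N)$. So there is an integer $Z=n^{O(1)}$, with $Z\ge4N$ and independent of $B,\kappa,\delta$, such that

$$\|A\|,\ \|M\|,\ \|M^{-1}\|,\ \|r^1\|\le Z\qquad\text{and}\qquad Z^{-1}\|z\|\le\|z\|_H\le Z\|z\|.$$

Set $B=Z^{10}$. Let $\zeta\le\mu/4$ be an inverse polynomial in $n$, chosen below, and take $\delta$ so small that $NB\delta(1+Z^2)\le(\zeta/Z)^2$.

Put $e^k=z^kM-r^k$, and define $r^{\kappa+1}$ by the formula of Algorithm 2. Then

$$r^{k+1}=r^k-z^kA=z^k(M-A)-e^k.\tag{8}$$

We prove by induction that, for $k\le\kappa$,

$$\|e^k\|\le\frac\zeta Z\qquad\text{and}\qquad\|z^k\|_H^2\le\Big(1+\frac{\mu^2}8\Big)^{-(k-1)}Z^8+\frac{16\zeta^2}{\mu^2}.\tag{9}$$

For $k=1$, we have $\|r^1M^{-1}\|\le Z^2\le B$, so Lemma 4 gives the bound on $e^1$. It follows that $\|z^1\|_H\le Z^2(Z+1)\le Z^4$.

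Assume (9) for some $k<\kappa$. Then $\|z^k\|\le Z^6$, and (8) gives $\|r^{k+1}M^{-1}\|\le Z(2Z^7+1)\le B$. Lemma 4 gives the bound on $e^{k+1}$.

Write $z=z^k$ and $z'=z^{k+1}$. From (8) and $z'M=r^{k+1}+e^{k+1}$ we obtain

$$z'A=(z-z')(\beta H-E)+e^{k+1}-e^k.$$

Take the inner product with $z'$ and apply both claims:

$$\mu\|z'\|_H^2\le\frac\beta2\big(\|z\|_H^2-\|z'\|_H^2-\|z-z'\|_H^2\big)+2\|z-z'\|_H\|z'\|_H+2\zeta\|z'\|_H.$$

Since $\beta=4/\mu$, the last two terms satisfy

$$2\|z-z'\|_H\|z'\|_H\le\frac\beta2\|z-z'\|_H^2+\frac\mu2\|z'\|_H^2,\qquad2\zeta\|z'\|_H\le\frac\mu4\|z'\|_H^2+\frac{4\zeta^2}\mu.$$

Substituting and rearranging gives

$$\Big(1+\frac{\mu^2}8\Big)\|z'\|_H^2\le\|z\|_H^2+2\zeta^2,$$

which completes the induction.

By (8), $\|r^{\kappa+1}\|\le2Z^2\|z^\kappa\|_H+\zeta$. By (9), we can choose $\kappa=O(\mu^{-2}\log n)$ and $\zeta=n^{-O(1)}$ so that this is at most $\varepsilon/(6N)\le\alpha/(4N)$.

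Let $\tilde x$ be the output after rounding and before clipping. Before rounding, its product with $(1+\alpha)I-Q$ is $\alpha u-r^{\kappa+1}$. Rounding changes each coordinate of this product by at most $\delta(1+2N)$. So, for small enough $\delta$,

$$\frac\alpha2u\le\tilde x\big((1+\alpha)I-Q\big)\le\frac{3\alpha}2u.\tag{10}$$

The inverse of $(1+\alpha)I-Q$ is $\sum_{k\ge0}Q^k/(1+\alpha)^{k+1}$, which is entrywise at least $I/(1+\alpha)$. Hence $\tilde x_i\ge\alpha/(2N(1+\alpha))\ge\xi$. Summing the coordinates of (10) gives $\sum_i\tilde x_i\le3/2$. Clipping therefore has no effect, so $x'=\tilde x$. The left inequality of (10) gives $x'Q\le(1+\alpha)x'$. ∎

**The Learning Algorithm.** The player runs Algorithm 1 on this oracle. It remains to collect the bounds.

*Proof of Theorem 4.* Every stochastic $Q$ satisfies $uQ\le(1+N)u=(1+\alpha_0)u$. If $Q$ is stable, then Lemma 5 and $\alpha_{p-1}=\frac32\alpha_p$ give $x^pQ\le(1+\alpha_p)x^p$ for every $p\le p_*$. By (3), the oracle has accuracy $\varepsilon$.

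*Memory.* There are $D=p_*(3J+\kappa)=O(\log^6n)$ registers. Each holds a grid vector or a partition, and so takes $O(N\log n)$ bits.

*Regret.* In every state, stable or not, vector registers have entries in $[-B,B]$, the vectors $x^p$ lie in $[\xi,2]^N$, and the means in Algorithm 2 are convex combinations. All scores are therefore bounded by some $R=n^{O(1)}$. Thus $1/\rho=n^{O(1)}$ and $\Gamma=\rho^{-D}=\exp(O(\log^7n))$.

Apply Proposition 3 and Lemma 1 with $\nu=N^N$. The automaton is $3\varepsilon$-approaching. For $T$ as in the theorem, its average swap regret is at most $4\varepsilon$ with probability at least $1-\eta$. Running the construction with $\varepsilon/4$ gives the stated guarantees.

*Time and working space.* A vector register has at most $2N$ moves, and a partition register has at most $\kappa N+1$. So there are $O(N\log^7n)$ moves in all. By Lemma 3, each round needs $n^{O(1)}$ gradient steps on vectors of this length. Only the current iterate and a running sum are stored.

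A vertex $Q$ of $W$ has $N$ nonzero entries, and products with $H$ and $K$ can be computed from their formulas. Hence each gain $G_m(Q)$, and also $f(\lambda,Q)$, can be evaluated in polynomial time and $N\,\mathrm{polylog}(n)$ space. An affine function of $Q$ separates over the rows. It can therefore be maximized one row at a time, using $N^2$ such evaluations at vertices. No dense $N\times N$ matrix is ever stored.

It suffices to read the losses and compute with $O(\log n)$ bits of precision. Errors of size $n^{-c}$ in the costs, maximizations and iterates add at most $n^{O(1)-c}$ to the bound of Lemma 3. For a large constant $c$, this fits in the slack between $3\varepsilon/2$ and $2\varepsilon$. Finally, the coin of bias $\rho^{D-j}$ takes $O(\log^7n)$ fair bits. ∎

If every player of a finite game with losses in $[0,1]$ runs this algorithm, the average of their product distributions becomes an $\varepsilon$-correlated equilibrium. Each player uses space nearly linear in her own number of actions. Since accuracy enters the space bound only through logarithms, the result also extends to players who see only their own realized loss.

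**Corollary 1.** *Suppose that the player draws an action $i_t$ after $\ell_t$ is fixed and observes only $\ell_t(i_t)$. With the bounds on time, space and rounds of Theorem 4, she can ensure that, with probability at least $1-\eta$,*

$$\max_\sigma\frac1T\sum_{t=1}^T\big(\ell_t(i_t)-\ell_t(\sigma(i_t))\big)\le3\varepsilon.$$

*Proof.* Run the algorithm with accuracy $\varepsilon/n$, and draw $i_t$ from $q_t=(1-\varepsilon)x_t+\varepsilon u$. Give the algorithm the vector $\tilde\ell_t\in[0,1]^N$ whose coordinate $i_t$ is $\ell_t(i_t)/(nq_t(i_t))$ and whose other coordinates are zero. Its conditional mean is $\ell_t/n$. For a map $\sigma$ with matrix $Q_\sigma$, the quantity

$$\ell_t(i_t)-\ell_t(\sigma(i_t))-(1-\varepsilon)\,n\,h(Q_\sigma,x_t,\tilde\ell_t)$$

has absolute value at most $2n$ and conditional mean $\varepsilon h(Q_\sigma,u,\ell_t)\le\varepsilon$. By Azuma's inequality and a union bound, its average is at most $2\varepsilon$ for all $\sigma$, with probability at least $1-\eta/2$. By Theorem 4, the average of $n\,h(Q_\sigma,x_t,\tilde\ell_t)$ is at most $\varepsilon$ for all $\sigma$, with probability at least $1-\eta/2$. Combining the two bounds proves the claim. ∎

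## A Proofs

*Proof of Lemma 1.* Fix a vertex $w$ and sum (2) over the rounds:

$$\sum_{t=1}^Th(w,x_t,y_t)\le\varepsilon T+2\Gamma+\sum_{t=1}^T\Big(\sum_{s'}P(s'\mid s_t,y_t)V_w(s')-V_w(s_{t+1})\Big).$$

The terms of the last sum are martingale differences, each conditionally confined to an interval of length $2\Gamma$. By the Azuma–Hoeffding inequality, the sum exceeds $a$ with probability at most $\exp(-a^2/(2T\Gamma^2))$. The maximum defining $\mathrm{Err}_T$ is attained at a vertex, so a union bound gives the inequality. For the almost sure statement, take $\eta=T^{-2}$ and apply the Borel–Cantelli lemma. ∎

*Proof of Lemma 2.* Let $c$ be a $d$-weighted median of $z$, and let $f$ be either $(z-c)_+$ or $(c-z)_+$. For $a\ge0$, the set $\{i:f_i^2>a\}$ has weight at most $d(C)/2$, and it is a sweep set or the complement of one. Integrating the hypothesis over $a$ and applying Cauchy–Schwarz gives

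$$\psi\sum_id_if_i^2\le\sum_{i,j}F_{ij}|f_i^2-f_j^2|\le\Big(\sum_{i,j}F_{ij}(f_i-f_j)^2\Big)^{1/2}\Big(2\sum_id_if_i^2\Big)^{1/2}.$$

Thus $\sum_{i,j}F_{ij}(f_i-f_j)^2\ge\frac{\psi^2}2\sum_id_if_i^2$. Add this inequality for the two choices of $f$. The left sides total at most $\sum_{i,j}F_{ij}(z_i-z_j)^2$. The right sides total $\frac{\psi^2}2\sum_id_i(z_i-c)^2$, which does not increase when $c$ is replaced by $\bar z$. ∎

*Proof of Proposition 1.* Let $g_s(w)=\max_{s'}U_{s'}(w)-U_s(w)\ge0$. The sets $\{w\in W:g_{s'}(w)=0\}$, for $s'\in\Sigma$, are polytopes that cover $W$, and every $g_s$ is affine on each of them. Choose $\Lambda>0$ so that $\Lambda g_s(v)\ge1$ for every $s$ and every vertex $v$ of these polytopes with $g_s(v)>0$.

If instead $g_s(v)=0$, then $x_s$ is an $\varepsilon$-response to $v$. Hence

$$h(w,x_s,y)\le\varepsilon+\Lambda g_s(w)$$

holds at all these vertices, and therefore on all of $W$. Equivalently, for each $s$ and $y$,

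$$\max_{w\in W}\min_{s'}\big[h(w,x_s,y)-\Lambda U_{s'}(w)+\Lambda U_s(w)\big]\le\varepsilon.$$

By the minimax theorem, some distribution $P(\cdot\mid s,y)$ over $s'$ keeps the expectation of the bracket at most $\varepsilon$ for all $w$ simultaneously. This is (2) with $V_w(s)=\Lambda U_s(w)$, so Lemma 1 applies. ∎

*Proof of Proposition 2.* Delete the states that no adversary can reach with positive probability, and fix a vertex $w$ of $W$. Consider the linear program that minimizes $c$ over $c\in\mathbb R$ and $V\in\mathbb R^\Sigma$, subject to

$$h(w,x_s,y)\le c+\sum_{s'}P(s'\mid s,y)V(s')-V(s)\qquad\text{for all }s,y.$$

Its dual maximizes $\sum_{s,y}\pi(s,y)h(w,x_s,y)$ over distributions $\pi$ on $\Sigma\times Y$ such that

$$\sum_{y'}\pi(s',y')=\sum_{s,y}\pi(s,y)P(s'\mid s,y)\qquad\text{for all }s'.$$

Suppose that some feasible $\pi$ has value above $\varepsilon$. Consider the Markov chain on the support of $\pi$ that moves from $(s,y)$ by drawing $s'\sim P(\cdot\mid s,y)$ and then $y'\sim\pi(\cdot\mid s')$. The distribution $\pi$ is stationary for this chain. So on one of its recurrent classes, the stationary mean of $h(w,x_s,y)$ exceeds $\varepsilon$.

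The adversary can enter this class with positive probability and then follow the chain. By the ergodic theorem, $\limsup_T\mathrm{Err}_T>\varepsilon$ with positive probability, a contradiction. By duality, (2) therefore has a solution $V_w$ for every vertex $w$.

Since $W$ is a simplex, each map $w\mapsto V_w(s)$ extends from the vertices to an affine function $U_s$ on $W$. Inequality (2) extends with it. If $s$ maximizes $U_s(w)$, the right side of (2) is at most $\varepsilon$ for every $y$, so $x_s$ is an $\varepsilon$-response to $w$. ∎

*Proof of Lemma 3.* For every $w\in W$ we have $\min_\lambda f(\lambda,w)\le\varepsilon$. Indeed, if $w$ is stable, the idle move achieves this. Otherwise some move has $G_m(w)\ge\gamma$, and it gives $f\le0$ because $h\le1$.

Run gradient descent on $\lambda$. After the iterate $\lambda^i$, choose a vertex $w^i$ maximizing $f(\lambda^i,\cdot)$, and use $f(\cdot,w^i)$ as the cost function. The cost vectors have norm at most $3\sqrt L\,R/\gamma$. Let $\bar\lambda$ and $\bar w$ be the averages over $k$ steps. By Theorem 1, for a suitable $k=O(LR^2/(\gamma\varepsilon)^2)$,

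$$\max_wf(\bar\lambda,w)\le\frac1k\sum_{i=1}^kf(\lambda^i,w^i)\le\min_\lambda f(\lambda,\bar w)+\frac\varepsilon2\le\frac{3\varepsilon}2.\qquad∎$$

*Proof of Proposition 3.* Define

$$V_w(s)=\frac1\gamma\sum_{j=1}^D\rho^{j-D}U_j(s,w).$$

Since $\rho\le\varepsilon\gamma/(4R)\le1/2$, we have $|V_w(s)|\le(2R/\gamma)\rho^{1-D}\le\rho^{-D}$.

A move $m$ of register $j$ leaves the earlier scores unchanged. It changes score $j$ by $G_m(w)$, and it lowers each later score by at most $2R$. Hence

$$\rho^{D-j}\big(V_w(s^m)-V_w(s)\big)\ge\frac1\gamma\Big(G_m(w)-2R\sum_{i\ge1}\rho^i\Big)\ge\frac{G_m(w)}\gamma-\varepsilon.$$

The move is made with probability $\lambda_m\rho^{D-j}$. Summing over the moves and using step 2 of Algorithm 1,

$$\sum_{s'}P(s'\mid s,y)V_w(s')-V_w(s)\ge\frac1\gamma\sum_m\lambda_mG_m(w)-\varepsilon\ge h(w,x_s,y)-3\varepsilon.\qquad∎$$
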